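# THE PRICE OF FAIR ODDS WHEN THE NOISE IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nash (2018) derived fair odds for two gamblers whose beliefs scatter uniformly around the true probability. We determine how far that result can be extended when the shape of the noise is unknown. The true probability is uniformly distributed, and $n$ gamblers report conditionally i.i.d. unbiased beliefs with relative error below $\epsilon$. We characterize all anonymous rules whose odds give exactly zero expected margin, conditional on the quote, under every such noise law. Apart from always quoting evens, they are all lotteries. Their least mean squared error is

$$(1+o(1))\left(\frac{\epsilon^2(1+\epsilon^2)}{12n}+\frac{\pi^2}{6n^2}\right)\qquad(n\to\infty),$$

uniformly in $0<\epsilon\le1$. The second term survives as the noise vanishes. For two gamblers we find the optimum exactly: however small the noise, the root mean squared error exceeds $0.196$ and the odds never exceed $3+\sqrt3$.

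**JEL codes:** C44, D81, D83, D84.

## 1. Introduction

Odds are asked to do two jobs. They should favor neither party to a wager, and they should tell an observer how likely the event is. When the parties know the probability, its reciprocal does both.

Nash (2018) studies gamblers whose beliefs are right only on average. He finds that the mean of two such beliefs is an exploitable price, and he computes the correction that restores a zero expected margin at every quote. The correction pulls prices toward one half, giving a favorite-longshot bias. It disappears with the noise, so fairness seems to cost little accuracy.

That correction is computed from one noise law, the uniform one. Gamblers may know that their errors are small and unbiased, but they can hardly know how the errors are distributed. Our purpose is to find out whether odds can be exactly fair without this knowledge, and how accurate they can then be.

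We obtain three answers within Nash's setting. First, such odds exist, but if they carry any information they must be drawn by lot. An arbitrarily small contamination of the uniform law already forces this. Second, they are confined to a range that does not open up as the noise vanishes, so extreme longshots are always overvalued. Third, their best accuracy can be determined, exactly for one or two gamblers and with sharp constants for many. The lower bound is matched by a construction that behaves, roughly, as if it added randomness whenever the gamblers agree more closely than they might have.

## 2. The Game with a Referee

Two friends ask a referee to set odds on a match. One puts the chance of a home win at $0.3$ and the other at $0.5$. Spectators may take either side at the referee's quote. Some of them have watched these friends for years and know their habits of error far better than she does.

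The referee tosses two coins, one with a $0.3$ chance of heads and one with a $0.5$ chance. She quotes odds of $4$, $2$ or $4/3$ according as she sees zero, one or two heads.

No spectator who sees only the quote can gain in expectation. The friends nevertheless complain that she has wasted most of what they told her. We ask how much better she could have done.

## 3. Modelling the Game

The true probability $P_T$ is uniform on $(0,1)$. This prior is implicit in Nash's derivation of the distribution of $P_T$ given the price. Fix $0<\epsilon\le1$, and put

$$v(p)=\min(p,1-p),\qquad I_p=\big(p-\epsilon v(p),\;p+\epsilon v(p)\big).$$

A *noise law* is a measurable family $F=(F_p)$, where $F_p$ is a probability distribution on $I_p$ with mean $p$. It may be asymmetric, and its shape may vary with $p$. Nash's law $U$ is uniform on each $I_p$.

Given $P_T=p$, the beliefs $X_1,\dots,X_n$ are independent draws from $F_p$, and they are reported truthfully. The possible profiles form the set $D=\bigcup_p I_p^n$.

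A *rule* is a Markov kernel $K$ that assigns to each $x\in D$ a distribution for the price $P_C\in[0,1]$. The odds are $1/P_C$, and the seller's expected margin on a unit stake is $1-P_T/P_C$. The rule is *fair under $F$* if

$$\mathbb E[P_T\mid P_C]=P_C. \tag{1}$$

This is the condition that Nash solves under $U$. The rule is *robustly fair* if it is fair under every noise law. Its *error* is $\mathbb E(P_C-P_T)^2$.

Shuffling the reports does not change the law of $(P_T,P_C)$. We may therefore take rules to be *anonymous*, meaning symmetric in $x$.

## 4. The Baseline Solution

Replace each report $X_i$ by a coin with chance $X_i$ of heads. Given $P_T=p$, the number $J$ of heads is binomial with parameters $(n,p)$, whatever the noise law. Laplace's price $(J+1)/(n+2)$ is therefore robustly fair, with error

$$\frac1{6(n+2)}. \tag{2}$$

This is the referee's rule. The reduction to coins is a standard device of distribution-free statistics (see Schlag, 2007). It makes no use of $\epsilon$.

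## 5. The Unfairness of Fixed Formulas

Let $e_j$ be the $j$th elementary symmetric polynomial. The *blossom* of $q(p)=\sum_{j\le n}c_jp^j$ is

$$q^*(x)=\sum_{j=0}^n c_j\,\frac{e_j(x)}{\binom nj}.$$

It is the unique symmetric function that is affine in each $x_i$ and satisfies $q^*(p,\dots,p)=q(p)$ (Ramshaw, 1989). Under every noise law, $\mathbb E[q^*(X)\mid P_T=p]=q(p)$. Define the closed convex cone

$$\mathcal C=\{q:\ \deg q\le n,\ \ q^*\ge0\text{ on }D\}.$$

Its members are nonnegative on $[0,1]$. Conversely, by continuity, a polynomial of degree at most $n$ that is strictly positive on $[0,1]$ belongs to $\mathcal C$ once $\epsilon$ is small enough.

A *resolution* is a measurable family $q_\phi\in\mathcal C$, indexed by a $\sigma$-finite measure space, with $\int q_\phi\,\mu(d\phi)\equiv1$. Its *lottery* draws $\phi$ with density $q_\phi^*(x)$ and quotes

$$P_C=\frac{\int_0^1p\,q_\phi(p)\,dp}{\int_0^1q_\phi(p)\,dp}. \tag{3}$$

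**Theorem 1.** *Let $n\ge1$ and $0<\epsilon\le1$. The lottery of any resolution is robustly fair. Conversely, fix $0<t_0\le1$. Any anonymous rule that is fair under $(1-t_0)U+t_0F$ for every noise law $F$ is the lottery of a resolution.*

### The Origin of the Restriction

*Proof.* Under a lottery, $(P_T,\phi)$ has joint density $q_\phi(p)$ for every noise law. Thus (3) equals $\mathbb E[P_T\mid\phi]$, which gives (1). The converse has four steps.

*Step 1: the rule is robustly fair.* For bounded measurable $f$, the value of $\mathbb E[(P_T-P_C)f(P_C)]$ under $(1-t)U+tF$ is a polynomial in $t$. It vanishes on $[0,t_0]$, because those laws have the assumed form. So it vanishes at $t=1$.

*Step 2: the noise cannot affect the law of the price.* Let $\mu_p^F$ be that law given $P_T=p$. Take two noise laws $F,G$ and a Borel set $B$. Apply fairness to the law that equals $F_p$ for $p\in B$ and $G_p$ elsewhere, and subtract the same identity for $G$. This gives

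$$\int_B\int (p-y)\,y^k\,(\mu_p^F-\mu_p^G)(dy)\,dp=0\qquad(k=0,1,\dots).$$

For almost every $p$, the signed measure $(p-y)(\mu_p^F-\mu_p^G)(dy)$ therefore vanishes. The two probability measures agree off the point $p$, so they are equal.

*Step 3: the rule is a blossom.* Fix a Borel set $A$ and write $k(x)=K(x,A)$. Take $a<p_0<b$ with $[a,b]\subset I_{p_0}$, and take $x\in(a,b)^n$. Let $G_u$ be the signed measure on $\{a,b\}$ with mass one and mean $u$. It is affine in $u$. For $p$ near $p_0$ and small $t_i\ge0$,

$$F_{p,t}=G_p+\sum_i t_i(\delta_{x_i}-G_{x_i})$$

is a probability distribution on $I_p$ with mean $p$. Complete it to a noise law by using $U$ at the other values of $p$. For each such $t$, Step 2 gives

$$\int k\,dF_{p,t}^{\otimes n}=\int k\,dG_p^{\otimes n}=:q(p)$$

for almost every $p$ near $p_0$. Both sides are polynomials in $(p,t)$, so the identity holds for all real $(p,t)$. Also $\deg q\le n$.

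Now choose $\sum t_i=1$ and $p=\sum t_ix_i$. Then $F_{p,t}=\sum t_i\delta_{x_i}$, and the identity becomes

$$\int (k-q^*)\,d\Big(\sum_i t_i\delta_{x_i}\Big)^{\otimes n}=0.$$

By homogeneity this holds for all $t$. The coefficient of $t_1\cdots t_n$ gives $k(x)=q^*(x)$.

In particular, $u\mapsto k(u,\dots,u)$ is locally a polynomial on $(0,1)$, and hence is a single polynomial $q_A$. The boxes $(a,b)^n$ cover $D$, so $K(x,A)=q_A^*(x)$ throughout $D$.

*Step 4: disintegration.* The map $A\mapsto q_A$ is a measure with values in the finite-dimensional closed cone $\mathcal C$. It is absolutely continuous with respect to the law of the price, $\mu(A)=\int_0^1q_A$. Its density $q_y$ lies in $\mathcal C$ almost everywhere and forms a resolution. Since $q_y$ is the density of $P_T$ given $P_C=y$, condition (1) says that $y$ is the price (3). ∎

Three consequences follow.

*A robustly fair rule that does not randomize always quotes $1/2$.* For such a rule, anonymous or not, the polynomials $q_A$ of its symmetrization take only the values $0$ and $1$. They are therefore constant, and so is the price.

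*The error of a robustly fair rule does not depend on the noise law.* We write $R(n,\epsilon)$ for its infimum over all such rules. It is nondecreasing in $\epsilon$, since $\mathcal C$ shrinks as $\epsilon$ grows.

*The baseline is optimal when $\epsilon=1$ or $n=1$.* In these cases $D=(0,1)^n$, so blossoms in $\mathcal C$ are nonnegative at the vertices of the cube. Every lottery can then be run on the coins of Section 4 in place of the reports, and $R$ equals (2).

## 6. Making the Fair Game Accurate

### Two Gamblers

For $0\le\tau\le1$, put $z_\tau=\epsilon^2+(1-\epsilon^2)\tau$ and $c_\tau=\epsilon^2+(1-\epsilon^2)\tau^2$.

**Theorem 2.** *For $0<\epsilon\le1$,*

$$R(2,\epsilon)=\frac1{12}-M,\qquad M=\max_{0\le\tau\le1}\frac{z_\tau^2}{3(1+c_\tau)(1+3c_\tau)}.$$

*Let $z,c$ be the values at a maximizer, and put $t_i=2x_i-1$. An optimal rule quotes*

$$\frac12\pm\frac z{1+3c}\quad\text{with probabilities}\quad\frac{t_1t_2\pm z(t_1+t_2)+c}{2(1+c)},$$

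*and quotes $1/2$ otherwise. As $\epsilon\downarrow0$, the error decreases to $(2\sqrt3-3)/12>0.196^2$.*

*Proof.* Use the coordinate $t=2p-1$. By the triangle inequality, the pair $(t-s,t+s)$ lies in the closure of $D$ exactly when $|s|\le\epsilon(1-|t|)$. Write $q=\alpha t^2+\ell(t)$ with $\ell$ affine. Its blossom at this pair is $q(t)-\alpha s^2$.

If $q\in\mathcal C$ and $\alpha\le0$, then $q$ is $|\alpha|(1-t^2)$ plus an affine function that is nonnegative on $[-1,1]$.

If $\alpha=1$, membership in $\mathcal C$ means that $\ell$ lies above the concave function $\epsilon^2(1-|t|)^2-t^2$ on $[-1,1]$. The tangents to that function at $\pm\tau$ are $c_\tau\mp2z_\tau t$, taken one-sidedly at $\tau=0,1$. Lowering $\ell$ until it touches shows that $\ell$ is a convex combination of tangents plus a nonnegative affine function.

Finally, $2(1\pm t)=(1\pm t)^2+(1-t^2)$. Hence $\mathcal C$ is generated by $1-t^2$ and the polynomials $t^2\pm2z_\tau t+c_\tau$.

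Let $\langle\cdot\rangle$ denote the average over $[-1,1]$. The functional $\Gamma(q)=\langle tq\rangle^2/\langle q\rangle$ is sublinear on $\mathcal C$, and

$$\Gamma(1-t^2)=0,\qquad \Gamma(t^2\pm2z_\tau t+c_\tau)=\frac{4z_\tau^2}{3(1+3c_\tau)}.$$

Thus $\Gamma(q)\le2M\,(q(1)+q(-1))$ on the generators, and so on all of $\mathcal C$. Integrating over a resolution gives $\operatorname{Var}(2P_C-1)\le4M$. By (1), the error is $1/12-\operatorname{Var}P_C\ge1/12-M$.

Equality holds for the resolution consisting of $(t^2\pm2zt+c)/(2+2c)$ and $(1-t^2)/(1+c)$, whose lottery is the stated rule. At $\epsilon=0$ we have $z_\tau^2=c_\tau$, and the maximum occurs at $c_\tau=1/\sqrt3$. This gives the limit. ∎

The referee could thus have done only a little better. Her error was $0.0417$, and even nearly flawless beliefs leave an error above $0.0386$.

### Many Gamblers

In a large market the coins can be far from optimal.

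**Theorem 3.** *As $n\to\infty$, uniformly in $0<\epsilon\le1$,*

$$R(n,\epsilon)=(1+o(1))\,R^\circ,\qquad R^\circ=\frac{\epsilon^2(1+\epsilon^2)}{12n}+\frac{\pi^2}{6n^2}.$$

Appendix I proves the lower bound and Appendix II constructs the matching rules. Both use the function

$$S(y)=\max_{0\le p\le1}\big[\epsilon^2v(p)^2-(y-p)^2\big].$$

If $x\in D$ has mean $y$ and variance $s^2=\frac1n\sum(x_i-y)^2$, then

$$s^2\le S(y),\qquad |x_i-y|\le\epsilon. \tag{4}$$

Indeed, $s^2+(y-p)^2\le\epsilon^2v(p)^2$ when $x\in I_p^n$.

The function $S$ is symmetric about $1/2$. For $y\le1/2$, maximizing the quadratic gives

$$S(y)=\begin{cases}\epsilon^2y^2/(1-\epsilon^2),& y<(1-\epsilon^2)/2,\\ \epsilon^2/4-(1/2-y)^2,&\text{otherwise.}\end{cases}$$

It follows that $S/\epsilon^2$ is $1$-Lipschitz, and that

$$\epsilon^2v(y)^2\le S(y)\le\epsilon^2y(1-y),\qquad \int_0^1S=\frac{\epsilon^2(1+\epsilon^2)}{12}. \tag{5}$$

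So $R^\circ=\int_0^1V$, where

$$V(y)=\frac{S(y)}n+\frac{\pi^2y(1-y)}{n^2}.$$

The first term is the variance of an average under the greatest disagreement compatible with a mean of $y$. A robustly fair rule incurs it whether or not the gamblers disagree. The second term reflects how tightly a nonnegative polynomial of degree $n$ can concentrate. The theorem says that these two costs add, and that asymptotically there is no other.

## 7. Discussion

### The Persistence of the Favorite-Longshot Bias

The bias recorded by Griffith (1949) has been attributed to preferences or misperceptions (see Snowberg and Wolfers, 2010) and to private information (Ottaviani and Sørensen, 2010). Nash's version fades with the noise. Under robust fairness, part of it remains.

**Corollary 4.** *Let $\xi_n$ be the smallest zero of the Legendre polynomial of degree $\lceil n/2\rceil+1$, shifted to $[0,1]$. For every $0<\epsilon\le1$, a robustly fair price lies in $[\xi_n,1-\xi_n]$ almost surely. For even $n$, no smaller closed interval works for all $\epsilon$.*

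*Proof.* Gauss quadrature at these zeros has positive weights and is exact in degree $n+1$. Hence (3) is a weighted average of the zeros.

For even $n$, let $\ell$ be a polynomial of degree $n/2$ vanishing at every zero except $\xi_n$. For $\eta>0$, scale $q=\ell^2+\eta$ so that $0<q<1$ on $[0,1]$. Then $\{q,1-q\}$ is a resolution for small $\epsilon$, and the price attached to $q$ tends to $\xi_n$ as $\eta\to0$. The upper endpoint follows by symmetry. ∎

The quadrature argument is classical (Szegő, 1939). For two gamblers it caps the odds at $1/\xi_2=3+\sqrt3$. Every event with probability below $0.21$ is then overvalued, however well both gamblers perceive it.

### The Promise of Large Markets

The ordinary average has worst-case error $\epsilon^2/(12n)$. For fixed $\epsilon$, Theorem 3 shows that a large market obtains exact robust fairness for an extra factor of only $1+\epsilon^2$. For small $\epsilon$, however, the second term of $R^\circ$ dominates until $n$ is about $2\pi^2/\epsilon^2$. Well below that size, sharpening the gamblers' beliefs barely improves the best price.

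### The Relation to Earlier Work

Randomization is known to be needed for calibration against arbitrary sequences of outcomes (Oakes, 1985; Foster and Vohra, 1998). Robust forecast aggregation studies guarantees for combining calibrated forecasts when the information structure is unknown (Arieli, Babichenko and Smorodinsky, 2018; Guo, Li and Mu, 2026). Here the inputs are unbiased, and the output must be exactly calibrated in a single round.

Comparing coefficients over finitely supported laws, as in Step 3, goes back to Halmos (1946). Schlag (2007) treats unbiased estimation of functions of a mean on a known interval, which corresponds to $\epsilon=1$. Jacob and Thiery (2015) study when such estimators can be nonnegative. In our problem the interval moves with the unknown mean, and this is what allows an improvement on coins.

The order $n^{-2}$ is familiar from positive polynomial operators (Korovkin, 1960). The constant $\pi^2$ and its extremal density are due to Bohman (1960), and the constant reappears in quantum metrology (Górecki et al., 2020).

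Lu and Lin (2023) obtain $\pi^2/(6n^2)$ for nonnegative polynomials that sum to one, with a lower bound that rests on a numerical eigenvalue computation. Their problem is the limit $\epsilon\downarrow0$ of ours: any finite family of this kind, perturbed to be strictly positive, is a resolution for small $\epsilon$. Theorem 3 therefore also gives an analytic proof of their bound. What we add is the characterization in Theorem 1 and the optimization over $\mathcal C$ at every noise level.

### The Scope of the Results

The lower bounds concern exact fairness. The ordinary average violates (1) by at most $\epsilon/\sqrt{12n}$ in mean absolute value, and a market may tolerate that. Our proof also uses noise that can be asymmetric and can vary with $P_T$. Finally, (1) protects against wagers selected by the quote. We have not addressed wagers selected by a gambler's own belief, or strategic misreporting.

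## Appendix I

We prove the lower bound in Theorem 3. In both appendices, $w^2=\epsilon^2/n+1/n^2$, so that $w^2/12\le R^\circ\le2w^2$.

**Lemma A.** *Fix $0<\eta<1/2$. For all sufficiently large $n$, every $0<\epsilon\le1$, every $y\in[\eta,1-\eta]$ and every probability density $q\in\mathcal C$,*

$$\int_0^1(p-y)^2q(p)\,dp\ge(1-\eta)V(y).$$

*Proof.* Suppose this fails for $\epsilon_n,y_n,q_n$ along a sequence $n\to\infty$. Let $P_n$ have density $q_n$, and put $r_n^2=V(y_n)$ and $T_n=(P_n-y_n)/r_n$. Along a subsequence,

$$y_n\to y,\qquad T_n\Rightarrow T,\qquad \frac{S(y_n)}{nr_n^2}\to\sigma^2\in[0,1],$$

with $\mathbb ET^2\le1-\eta$. We show that $\mathbb ET^2\ge1$.

*Step 1: a Gaussian factor.* We claim that $T$ has the law of $Y+\sigma Z$, where $Z$ is standard normal and independent of $Y$. This is trivial if $\sigma=0$, so assume $\sigma>0$.

Let $[a_n,b_n]$ be the closure of $I_p$ for a $p$ attaining $S(y_n)$. Put $\ell_n=b_n-a_n\le\epsilon_n$ and $u_n=(y_n-a_n)/\ell_n$. Then

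$$\ell_n^2u_n(1-u_n)=S(y_n)\ge\epsilon_n^2\eta^2.$$

Along a subsequence, therefore, $u_n\to u\in(0,1)$ and $\ell_n/(r_n\sqrt n)\to\sigma/\sqrt{u(1-u)}$.

In particular $r_n=o(\ell_n)$, so $B_n=(P_n-a_n)/\ell_n\to u$ in probability. We may condition on $B_n\in[0,1]$ without changing the limit of $T_n$.

Because the blossom is symmetric and affine in each argument,

$$q_n(a_n+\ell_nt)=\sum_{k=0}^n q_n^*(\underbrace{b_n,\dots,b_n}_{k},a_n,\dots,a_n)\binom nk t^k(1-t)^{n-k}.$$

The coefficients are nonnegative, since $q_n\in\mathcal C$. So there is a random index $J_n$ given which $B_n$ is $\mathrm{Beta}(J_n+1,n-J_n+1)$. The conditional variance is at most $1/n$. Hence the conditional mean $m_n=(J_n+1)/(n+2)$ also tends to $u$ in probability.

By the central limit theorem for beta distributions, the conditional law of $\sqrt n(B_n-m_n)$ tends in probability to $N(0,u(1-u))$. Now write

$$T_n=\frac{\ell_n}{r_n}(m_n-u_n)+\frac{\ell_n}{r_n}(B_n-m_n).$$

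The conditional law of the second term tends to $N(0,\sigma^2)$. The first term is a function of $J_n$, and it is tight because the other two terms are. Passing to a subsequence proves the claim.

Thus $\mathbb ET^2=\mathbb EY^2+\sigma^2$, and we may assume $\sigma<1$.

*Step 2: no high frequencies.* We now have

$$\frac{nr_n}{\sqrt{y(1-y)}}\to\Omega=\frac{\pi}{\sqrt{1-\sigma^2}}.$$

Write $P_n=\sin^2(\Theta_n/2)$ and $y_n=\sin^2(\theta_n/2)$, with angles in $[0,\pi]$ and without the conditioning of Step 1. The delta method gives $n(\Theta_n-\theta_n)\Rightarrow\Omega T$.

The density of $\Theta_n$ is $\frac12q_n(\sin^2(\theta/2))\sin\theta$, a sine polynomial of degree at most $n+1$. By orthogonality, for integers $k\ge n+3$,

$$\mathbb E\sin k\Theta_n=0,\qquad \mathbb E[\cos k\Theta_n\,\sin\Theta_n]=0.$$

Since $\sin\Theta_n$ tends in probability to a positive constant, $\mathbb Ee^{ik\Theta_n}\to0$ for $k=\lceil\omega n\rceil$ and any fixed $\omega>1$. So the characteristic function of $\Omega T$ vanishes for $|\omega|>1$. A Gaussian characteristic function has no zeros, so the same holds for $N=\Omega Y$.

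*Step 3: Bohman's inequality.* We include a proof that $\mathbb EN^2\ge\pi^2$. The characteristic function of $N$ is twice continuously differentiable, so $\mathbb E[(N^2-\pi^2)e^{ikN}]=0$ for every integer $k\ne0$. For $1/4\le r<1$, consider

$$H_r(t)=\sum_{k\in\mathbb Z}(-r)^{|k|}e^{ikt}=\frac{1-r^2}{(1-r)^2+4r\cos^2(t/2)}.$$

It satisfies $0\le H_r(t)\le1/|\cos(t/2)|$, and

$$\mathbb E[N^2-\pi^2]=\mathbb E[(N^2-\pi^2)H_r(N)]\ge-\mathbb E[(\pi^2-N^2)_+H_r(N)].$$

The last integrand is uniformly bounded and tends pointwise to zero as $r\uparrow1$. Hence $\mathbb EY^2\ge\pi^2/\Omega^2=1-\sigma^2$. This gives $\mathbb ET^2\ge1$, a contradiction. ∎

Now take a robustly fair rule. We may assume that its error is at most $R^\circ$. By Theorem 1, the density of $P_T$ given the price lies in $\mathcal C$. For large $n$, Lemma A therefore gives

$$\mathbb E(P_C-P_T)^2\ge(1-\eta)\,\mathbb E\big[V(P_C);\ \eta\le P_C\le1-\eta\big].$$

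The function $V$ is $\pi^2w^2$-Lipschitz and vanishes at $0$ and $1$. Also $\mathbb E|P_C-P_T|\le\sqrt{R^\circ}$. So the right side is at least

$$(1-\eta)\Big(R^\circ-\pi^2w^2\big(\eta+\sqrt{R^\circ}\big)\Big).$$

Divide by $R^\circ$, let $n\to\infty$, and then let $\eta\to0$. This proves the lower bound uniformly in $\epsilon$.

## Appendix II

We construct resolutions with error $(1+o(1))R^\circ$. The difficulty is to make their blossoms nonnegative at every profile, including very unlikely ones. We build a sharp family whose negative part is small relative to a heavy-tailed envelope. We then mix in a small amount of a second family that dominates this envelope. The letters $C,c$ denote positive absolute constants.

### Kernels

Let $\rho(t)=(1+t^2)^{-2}$. Then $\rho(t+u)\le4(1+u^2)^2\rho(t)$ and $\rho*\rho\le C\rho$. Bohman's density

$$g(t)=\frac{4\pi\cos^2(t/2)}{(\pi^2-t^2)^2}$$

has variance $\pi^2$, and its characteristic function vanishes outside $[-1,1]$. Our *kernels* are

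$$g_b=g*N(0,b)\quad(b\ge0),\qquad h=g*(2\rho/\pi).$$

They are even and entire. Put $\|f\|=\sup_{t,u\in\mathbb R}|f(t+iu)|e^{-|u|}/\rho(t)$. The formula for $g$ and the inequalities for $\rho$ give

$$\|g_b\|\le C(1+b)^2,\qquad \|h\|\le C,\qquad h\ge c\rho\ \text{ on }\mathbb R.$$

For $d\ge1$, $\phi\in[0,\pi]$ and $p=\sin^2(\theta/2)$, define

$$[f]_{d,\phi}(p)=d\sum_{k\in\mathbb Z}\sum_\pm f\big(d(\phi+2\pi k\pm\theta)\big).$$

For a kernel, Poisson summation turns this into $\frac1\pi\sum_{|j|\le d}\hat f(j/d)\cos j\phi\cos j\theta$, also for complex $\theta$. It is thus a polynomial in $p$ of degree at most $d$.

As a function of $\phi$, it is the density of the angle defined by $\cos\phi=\cos(\theta+W/d)$, where $W$ has density $f$. Since $\sin^2(\phi/2)-p=\sin\frac W{2d}\,\sin(\theta+\frac W{2d})$,

$$\int_0^\pi\big(\sin^2\tfrac\phi2-p\big)^2[f]_{d,\phi}(p)\,d\phi\le\frac{p(1-p)\,\mathbb EW^2+\mathbb E[W^2\min(1,|W|/d)]}{d^2}. \tag{6}$$

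### Their Blossoms

**Lemma B.** *Let $1\le d\le n$ and $\beta=\epsilon d/\sqrt n\le B$. Let $f$ be a kernel with $\|f\|\le A$, and let $x\in D$ have mean $y$ and variance $s^2$. Put $Q=[f]_{d,\phi}$ and $\Lambda=[\rho]_{d,\phi}(y)$.*

*(i) We have $|Q^*(x)-Q(y)|\le A\Lambda\sum_{j\ge2}(C\beta/\sqrt j)^j$.*

*(ii) If $\psi$ is a polynomial of degree at most $\min(d,n-d)$, then*
$$|(\psi Q)^*(x)-\psi(y)Q^*(x)|\le C_{A,B,\psi}\,\Lambda/d.$$

*(iii) Suppose that $f=g_b$ and $a:=d^2s^2/(ny(1-y))\le b$. Then, as $d\to\infty$,*
$$Q^*(x)=[g_{b-a}]_{d,\phi}(y)+o(\Lambda).$$
*For fixed $A$ and $B$, this is uniform in all other parameters when $y$ stays in a compact subset of $(0,1)$.*

*Proof.* Expanding about $y$ gives

$$Q^*(x)=\sum_{j=0}^n\frac{Q^{(j)}(y)}{j!}\,\frac{e_j(x-y)}{\binom nj}, \tag{7}$$

and the term $j=1$ vanishes. For complex $t$, the inequality $1+u\le e^u$ gives

$$\prod_i|1+t(x_i-y)|^2\le e^{|t|^2ns^2}.$$

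Apply Cauchy's estimate on $|t|^2=j/(ns^2)$, and use $\binom nj\ge(n/j)^j$, (4) and (5). For $j\ge1$ this yields

$$\frac{|e_j(x-y)|}{\binom nj}\le\Big(\frac{ejs^2}n\Big)^{j/2}\le\Big(\frac{ej\epsilon^2y(1-y)}n\Big)^{j/2}. \tag{8}$$

The case $s=0$ is trivial. Bounds of this type are known; see Tao (2023).

Write $y=\sin^2(\theta/2)$ with $\theta\in(0,\pi)$. We claim that every complex $z$ with $|z-y|=r$ equals $\sin^2(\zeta/2)$ for some $\zeta$ with

$$|\zeta-\theta|\le Cr/\sqrt{y(1-y)}.$$

By symmetry assume $y\le1/2$. If $r\le y/2$, integrate $d\zeta=dz/\sqrt{z(1-z)}$ along the segment from $y$. If $r>y/2$, then $|z|,y\le3r$. The bound $|\arcsin u|\le C|u|$ then gives $|\zeta|+\theta\le C\sqrt r\le Cr/\sqrt y$. This proves the claim.

(i) Take $r_j=j\sqrt{y(1-y)}/d$. On the circle $|z-y|=r_j$ we have $d|\zeta-\theta|\le Cj$, so $|Q(z)|\le Ae^{Cj}\Lambda$. By Cauchy's estimate and (8), the $j$th term of (7) is at most $A\Lambda(C\beta/\sqrt j)^j$ in absolute value.

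(ii) Apply the same argument to $(\psi-\psi(y))Q$. Its term $j=0$ vanishes, and only $j\le2d$ occur. Thus $r_j\le1$, and each bound gains a factor $C_\psi j/d$.

(iii) Cauchy's estimate on circles of radius $j$ gives $|f^{(j)}|\le AC^j\rho$ on $\mathbb R$. For fixed $j$, the chain rule therefore gives

$$Q^{(j)}(y)=\Big(\frac d{\sqrt{y(1-y)}}\Big)^j\big(Q_j+O(\Lambda/d)\big),$$

where $|Q_j|\le AC^j\Lambda$, and $Q_j=[f^{(j)}]_{d,\phi}(y)$ for even $j$.

Put $\lambda_i=d(x_i-y)/(n\sqrt{y(1-y)})$. Then

$$\sum\lambda_i=0,\qquad\sum\lambda_i^2=a\le B^2,\qquad\max|\lambda_i|=O(n^{-1/2}).$$

Consequently $\prod(1+t\lambda_i)-e^{-at^2/2}\to0$ locally uniformly in complex $t$. So $e_j(\lambda)=\alpha_j+o(1)$, where $\alpha_{2k}=(-a/2)^k/k!$ and $\alpha_j=0$ for odd $j$. Since $j!\binom nj\sim n^j$, the $j$th term of (7) is $\alpha_jQ_j+o(\Lambda)$.

The tails of (7) are uniformly small relative to $\Lambda$, by the proof of (i). So are the tails of $\sum\alpha_jQ_j$. Finally, $\sum_k\alpha_{2k}g_b^{(2k)}=g_{b-a}$, because both sides have Fourier transform $e^{a\omega^2/2}\hat g_b(\omega)$. ∎

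### The Resolution

By Lemma B(i) and $h\ge c\rho$, there is an absolute $c_0\in(0,1]$ such that

$$[h]_{d,\phi}^*(x)\ge c\,[\rho]_{d,\phi}(y)\qquad\text{whenever }1\le d\le\min(n,\,c_0\sqrt n/\epsilon). \tag{9}$$

Fix $0<\eta<1/4$, and put $\kappa(y)=S(y)/(\epsilon^2y(1-y))\in[0,1]$. Since $S/\epsilon^2$ is $1$-Lipschitz, there is $\gamma\in(0,\eta/2]$, independent of $\epsilon$, such that

$$|\kappa(y)-\kappa(y')|\le\eta\qquad\text{if }y'\in[\eta,1-\eta]\text{ and }|y-y'|\le\gamma.$$

Let $m$ be a large integer, to be chosen depending only on $\eta$. Put $\psi_l(p)=\binom ml p^l(1-p)^{m-l}$. Chebyshev's inequality gives

$$\sum_{|l/m-p|>\gamma}\psi_l(p)\le\frac1{4m\gamma^2}. \tag{10}$$

Call $l$ *inner* if $l/m\in[\eta,1-\eta]$. Set

$$d=\min\Big(n-m,\frac{\sqrt n}{\eta\epsilon}\Big),\qquad d_0=\min\Big(n-m,\frac{c_0\sqrt n}\epsilon\Big),\qquad\beta=\frac{\epsilon d}{\sqrt n}\le\frac1\eta.$$

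Both $d$ and $d_0$ tend to infinity with $n$, uniformly in $\epsilon$. For inner $l$, put $b_l=\beta^2(\kappa(l/m)+\eta)\le2/\eta^2$. Define

$$q_\phi=(1-\eta)\sum_{l\text{ inner}}\psi_l\,[g_{b_l}]_{d,\phi}+\chi\,[h]_{d_0,\phi},\qquad \chi=1-(1-\eta)\sum_{l\text{ inner}}\psi_l .$$

Then $\deg q_\phi\le n$ and $\int_0^\pi q_\phi\,d\phi\equiv1$. Also $\chi\ge\eta$ on $[0,1]$.

*Nonnegativity.* Take $x\in D$ with mean $y$, and put $\Lambda_0=[\rho]_{d_0,\phi}(y)$. Since $1\le d/d_0\le1/(c_0\eta)$ and $\rho$ decreases in $|t|$, we have $[\rho]_{d,\phi}(y)\le\Lambda_0/(c_0\eta)$. By Lemma B(ii),

$$q_\phi^*(x)=(1-\eta)\sum_{l\text{ inner}}\psi_l(y)[g_{b_l}]^*_{d,\phi}(x)+\chi(y)[h]^*_{d_0,\phi}(x)+o(\Lambda_0).$$

For inner $l$ with $|l/m-y|\le\gamma$, we have $y\in[\eta/2,1-\eta/2]$. Moreover (4) gives $a\le\beta^2\kappa(y)\le b_l$. By Lemma B(iii), these terms are at least $-o(\Lambda_0)$.

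For the other inner $l$, Lemma B(i) bounds the blossoms by $C_\eta\Lambda_0$ in absolute value, with $C_\eta$ independent of $m$. Together with (9) and (10), this gives

$$q_\phi^*(x)\ge\Big(c\eta-\frac{C_\eta}{4m\gamma^2}-o(1)\Big)\Lambda_0,$$

uniformly in $x$, $\phi$ and $\epsilon$. Choose $m\ge1/\eta$ so that $C_\eta/(4m\gamma^2)\le c\eta/2$ and $1/(4m\gamma^2)\le\eta$. For all large $n$, every $q_\phi$ then lies in $\mathcal C$. By Theorem 1, the lottery is robustly fair.

*Error.* The price (3) is the posterior mean given $\phi$. Its error is therefore at most that of the guess $\sin^2(\phi/2)$, which we bound using (6).

Since $g_{b_l}\le C_\eta\rho$, dominated convergence shows that the bound (6) for $g_{b_l}$ equals

$$p(1-p)\Big(\frac{\pi^2}{d^2}+\frac{\epsilon^2}n\big(\kappa(l/m)+\eta\big)\Big)+o(d^{-2}).$$

By (10) and the choice of $\gamma$,

$$\sum_{l\text{ inner}}\psi_l(p)\,\kappa(l/m)\le\kappa(p)+2\eta.$$

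We also have $d^{-2}\le(n-m)^{-2}+\eta^2\epsilon^2/n$.

For $h$, the bound (6) is at most $Cd_0^{-2}\le Cw^2$ once $n\ge2m$. Its total weight is $\int_0^1\chi\le5\eta$, because each $\psi_l$ integrates to $1/(m+1)$.

Integrating over $p$ and using (5), we obtain

$$R(n,\epsilon)\le\frac{\pi^2}{6n^2}+\frac1n\int_0^1S+(C\eta+o(1))\,w^2=R^\circ+(C\eta+o(1))\,w^2,$$

uniformly in $\epsilon$. Since $w^2\le12R^\circ$ and $\eta$ is arbitrary, Theorem 3 follows. ∎
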